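# Which Cost Coloring Problems Can Be Solved Exactly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cost coloring problem, each color class pays a fixed function $f$ of its total weight. We classify these problems for all monotone $f$ whose unit price is highest on the smallest orders. This condition covers concave costs, subadditive costs and costs with an opening charge. On interval graphs, the two-tiered rents of Fukunaga, Halldórsson and Nagamochi are the only tractable costs of this kind: every other one is strongly NP-hard. We also find the exact boundary on split, chordal, comparability, co-interval and perfect graphs. On perfect graphs, every non-affine cost of this kind is NP-hard to approximate within some constant.

On trees there is no such dichotomy, under the Exponential Time Hypothesis (ETH). Every concave cost can be minimized there in quasi-polynomial time, yet under ETH Probabilistic coloring has no polynomial algorithm. Our algorithms assume that sums of values of $f$ can be compared.

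## 1 Introduction

A laboratory has booked a set of experiments, each at a fixed time, and must lease instruments to run them. Experiments that overlap need different instruments. The supplier bills each instrument by its total usage, according to a published tariff. If the tariff has a single volume discount, a cheapest plan can be found by network flow [9]. Now suppose the supplier adds a second discount, smooths the price curve, or starts billing in blocks. For which tariffs can the laboratory still find a cheapest plan?

Every tariff $f$ defines a graph problem.

**Cost Coloring Problem, COL($f$):**
*Given:* A graph $G=(V,E)$ with positive rational vertex weights $w_v$.
*Find:* A partition $C$ of $V$ into independent sets.
*Minimize:* $f(C)=\sum_{I\in C}f(w(I))$.

Throughout, $f:[0,\infty)\to[0,\infty)$ is nondecreasing and $f(0)=0$. Let $\lambda=\liminf_{x\downarrow0}f(x)/x\in[0,\infty]$ be the unit price of very small orders. We call $f$ *admissible* if $f(x)\le\lambda x$ for all $x>0$.

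If the *opening cost* $c=\lim_{x\downarrow0}f(x)$ is positive, then $\lambda=\infty$ and $f$ is admissible. Subadditive functions, and hence concave ones, are also admissible: let $y\downarrow0$ in $f(x)\le\lceil x/y\rceil f(y)$. A *bend* of a concave $f$ is a point $t>0$ such that $f$ is not affine on any neighborhood of $t$.

Fukunaga, Halldórsson and Nagamochi [9] studied the following costs, all of them admissible.

**Rent-or-buy and two-tiered rents:** The function $\min(x,1)$ has one bend and no opening cost. A concave two-tiered rent has one bend and may have an opening cost.

**Threshold costs:** A class pays one positive price up to a given weight, and a higher price above it. These costs are not concave.

**Probabilistic coloring:** Each vertex has a rational probability $p_v$, and a class $I$ costs $1-\prod_{v\in I}(1-p_v)$. In terms of the weights $w_v=-\ln(1-p_v)$, this is the concave cost $1-e^{-x}$.

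**Our Results and Techniques** Our main result determines the complexity of every admissible cost on six classes of graphs.

**Theorem 1.** *Let $f$ be admissible. On each class below, COL($f$) is polynomially solvable if $f$ meets the stated condition, and is strongly NP-hard otherwise.*

| Graph class | Condition on $f$ |
|---|---|
| Split, chordal or perfect | Concave with no bend |
| Comparability | Concave with no bend, or with one bend and no opening cost |
| Interval | Concave with at most one bend |
| Co-interval | Concave |

The four algorithms behind the table are known, and we recall them in Section 2. What is new is that none of them extends to even one more admissible function, unless P = NP. For example, a second discount of any size makes the laboratory's problem hard. An opening cost, which is harmless on interval graphs, makes rent-or-buy hard on comparability graphs.

Some hypothesis on $f$ is needed. The non-concave cost $\min(x^2,1)$ amounts to rent-or-buy with rents $w_v^2$, so it is tractable on interval graphs.

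On perfect graphs, the boundary for approximation schemes is the same as that for exact algorithms.

**Theorem 2.** *Let $f$ be admissible and not affine on $(0,\infty)$. There is an $\varepsilon_f>0$ such that approximating COL($f$) within $1+\varepsilon_f$ is NP-hard on perfect graphs, even with two distinct weights.*

Section 3 proves these theorems for concave costs. The idea is that each bend can force the heaviest classes to form a maximum $k$-colorable subgraph, for one $k$ of our choice. Two bends force two such subgraphs to be nested. Section 5 treats non-concave costs, where we find a class weight that acts like the capacity of a bin.

In Section 4 we turn to trees, where the complexity of Probabilistic coloring was, to our knowledge, open.

**Theorem 3.** *Probabilistic coloring of an $n$-vertex tree, given by $L$ bits, can be solved in time $n^{O(\log^2 n)}L^{O(1)}$. Under ETH it cannot be solved in time $L^{o(\log L)}$. Hence, under ETH, it is neither polynomially solvable nor NP-hard.*

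The upper bound holds for all concave costs on graphs of bounded treewidth. We do not close the gap between the two exponents, and we do not classify the costs on bipartite graphs.

**Related work** The closest work is [9], which solves rent-or-buy on interval and comparability graphs and two-tiered rents on interval graphs, and gives a hardness reduction for rent-or-buy on split graphs. Its companion [10] gives approximations for general concave costs, along with further hardness results. Gijswijt, Jost and Queyranne [12] solve a class containing all concave costs on co-interval graphs.

Hardness was known for particular costs. Examples are bounded coloring [3] and entropy coloring [5] of interval graphs, and Probabilistic coloring of split graphs [4]. The last problem is due to Murat and Paschos [19]. The proof in [5] compares sorted weight sequences using strict concavity; Lemma 1 refines this idea by tracking where $f$ bends. When prices are attached to the colors, the complexity is known to depend on the number of distinct prices [18].

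Araujo, Nisse and Pérennes [1] proved an $n^{\Omega(\log n)}$ bound under ETH for max coloring of trees. Like them, we force colors with binomial trees. Our encoding of the formula is different, since it must work through the curvature of $f$.

**Notation** A *$k$-subgraph* is a vertex set that induces a $k$-colorable graph. Following [9], it is a *$(k,h)$-subgraph* if the remaining vertices form an $h$-subgraph.

Algorithms for COL($f$) may compare two sums of values of $f$ at unit cost. Theorem 3 needs no such assumption. Hardness refers to finding a coloring, under polynomial-time Turing reductions. The reductions use finitely many constants that depend on $f$, and do not require $f$ to be computable. "Strongly" means that the weights have polynomially bounded numerators and common denominator. For standard NP-complete problems, see [11].

## 2 Bends and $k$-Colorable Subgraphs

We first account for the tractable cases of Theorem 1.

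If a concave $f$ has no bend, then $f(x)=c+bx$ for $x>0$. A minimum coloring is then optimal, and one can be found in any perfect graph [14].

If $f$ has one bend, then $f(x)=\min(c+b_1x,\ a+b_2x)$ for $x>0$, where $b_1>b_2$ and $a>c$. The optimum is the minimum of
$$ak+ch+b_2w(S)+b_1w(V\setminus S)$$
over all $k,h$ and all $(k,h)$-subgraphs $S$. On interval graphs, a heaviest $(k,h)$-subgraph can be found in polynomial time [9, Theorem 4]. If $c=0$, a heaviest $k$-subgraph suffices. In the comparability graph of a poset $P$, this corresponds to a heaviest antichain in the product of $P$ with a $k$-element chain [21], which is a minimum cut computation.

Finally, concave costs are value-polymatroidal in the sense of [12], where such costs are minimized on co-interval graphs in polynomial time.

For hardness, call $x_1\ge\dots\ge x_K>0$ an *envelope* of a weighted graph if, with $X_k=x_1+\dots+x_k$, we have $X_K=w(V)$ and every $k$-subgraph weighs at most $X_k$. A coloring *attains* the envelope if its class weights are $x_1,\dots,x_K$.

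**Lemma 1.** *Let $f$ be concave, and suppose some coloring attains the envelope $x_1,\dots,x_K$. If $k<K$ and $f$ has a bend in $(x_{k+1},x_k)$, then the $k$ heaviest classes of every optimal coloring have total weight $X_k$.*

*Proof.* Write the right derivative of $f$ as $f'_+(s)=b+\nu((s,\infty))$. Here $\nu$ is a measure on $(0,\infty)$ whose support is the set of bends. Integration gives
$$f(x)=c+bx+\int\min(x,t)\,d\nu(t)\qquad(x>0).$$

Let $C$ be any coloring, and let $P_j$ be the weight of its $j$ heaviest classes. Put $X_0=P_0=0$, and $X_j=w(V)$ for $j>K$. Then $P_j\le X_j$ for all $j$, so $C$ has at least $K$ classes. Moreover, for $t>0$,
$$\sum_{I\in C}\min(w(I),t)=w(V)-\max_j(P_j-jt)\ \ge\ w(V)-\max_j(X_j-jt)=\sum_j\min(x_j,t).$$

For $t\in(x_{k+1},x_k)$, the second maximum is attained only at $j=k$. So if $P_k<X_k$, the inequality is strict on a set of positive $\nu$-measure. Then $f(C)>\sum_jf(x_j)$, and $C$ is not optimal. ∎

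## 3 Concave Costs

In this section $f$ is concave. In each exact reduction, every optimal coloring of a yes-instance displays a solution of the source problem, which can then be checked directly.

### 3.1 Interval Graphs

**Theorem 4.** *If $f$ has at least two bends, then COL($f$) is strongly NP-hard on interval graphs.*

*Proof.* We start from the two-commodity network of Even, Itai and Shamir [7]. Take a CNF formula with $r$ variables and $m$ clauses. Create nodes $a_0,\dots,a_r$, $z_1,\dots,z_m$, $s$ and $s'$, and the arcs $(z_j,s')$. For each of the two literals of variable $i$, add a path of $2m+1$ arcs from $a_{i-1}$ to $a_i$. If the literal occurs in clause $j$, take the $2j$-th arc of its path, and add arcs from $s$ to its tail and from its head to $z_j$. The network is acyclic.

A *routing* is a set of $m+1$ arc-disjoint paths, one from $a_0$ to $a_r$ and $m$ from $s$ to $s'$. A satisfying assignment gives a routing in which the first path follows the false literals. Conversely, the first path of a routing follows one literal of each variable; declare these false. Each $z_j$ lies on an $s$–$s'$ path, which must use the $2j$-th arc of a literal of clause $j$. That literal is true.

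Number the nodes $1,\dots,T-1$ in topological order, and form these intervals:

- $[u,v)$ for every arc $(u,v)$;
- two *major terminals*, $[0,a_0)$ and $[a_r,T)$;
- $2m$ *minor terminals*, namely $m$ copies each of $[0,s)$ and $[s',T)$;
- *fillers*: one copy of $[0,T)$ and, for each node $u$, enough copies of $[0,u)$ or of $[u,T)$ that equally many intervals start and end at $u$.

The fillers are the usual Eulerian completion by a third commodity (compare [22]). Every point of $[0,T)$ now lies in the same number $K\ge m+2$ of intervals.

Let $t_1<t_2$ be bends. Fix rationals $g_1,g_2$ with $t_1<g_2<t_2<g_1$, and choose $\varepsilon=\Theta(1/T)$ with $\varepsilon T<\min(t_1,t_2-g_2)$. Each interval weighs $\varepsilon$ times its length. Major terminals get a bonus of $g_1/2$, and minor terminals a bonus of $g_2/2$.

A $k$-subgraph has total length at most $kT$, and contains at most $k$ terminals at each end. Hence
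$$x_1=g_1+\varepsilon T,\qquad x_2=\dots=x_{m+1}=g_2+\varepsilon T,\qquad x_{m+2}=\dots=x_K=\varepsilon T$$
is an envelope.

Suppose a routing exists. Its paths, with their terminals, give the first $m+1$ classes. The other intervals cover every point exactly $K-m-1$ times. They can therefore be colored with that many colors, each of total length $T$. So the envelope is attained.

Now apply Lemma 1 with $k=1$ and $k=m+1$. In every optimal coloring, the $m+1$ heaviest classes each tile $[0,T)$ and together contain all terminals. The heaviest class contains both major terminals, and each of the others contains a minor terminal at both ends. These classes contain no fillers, since a filler meets all terminals at one end. They therefore form a routing. ∎

### 3.2 Comparability Graphs

**Theorem 5.** *If $f$ has at least two bends, or has one bend and an opening cost, then COL($f$) is strongly NP-hard on comparability graphs.*

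*Proof.* **Two bends $t_1<t_2$.** It is NP-complete to decide whether a partial 3-coloring of a bipartite graph extends to a 3-coloring [17]. Take an instance without isolated vertices. Complete each edge to a triangle with a new vertex, attach a pendant triangle to each precolored vertex, and add one isolated triangle.

The result is a comparability graph. Make one side of the bipartition minimal and the other maximal, and put each edge's new vertex between its ends. Each remaining triangle becomes a chain.

Each of these triangles contributes weight to its three vertices, and the contributions are added.

- An edge triangle contributes $\varepsilon,\varepsilon,\varepsilon$.
- A pendant triangle contributes $3\varepsilon,2\varepsilon,\varepsilon$. A vertex precolored $j$ receives the $j$-th of these.
- The isolated triangle contributes fixed rationals $g_1,g_2,g_3$ with $g_1>t_2>g_2>t_1>g_3>0$.

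Let $x_j$ be the sum of the $j$-th largest contributions of all these triangles. Then $x_1,x_2,x_3$ is an envelope, and an extension of the precoloring attains it. For a suitable inverse polynomial $\varepsilon$, we have $x_1>t_2>x_2>t_1>x_3$.

In a yes-instance, Lemma 1 thus applies with $k=1,2$. The heaviest class of an optimal coloring takes a largest contribution from each triangle, and the next class takes a second largest. Every edge lies in one of the triangles, so the remaining vertices are independent. These three sets extend the precoloring.

**One bend $t$, and $c>0$.** Consider this problem: given a poset of height three with some marked elements, color the elements red and blue so that the marked ones are red and no 3-element chain is monochromatic. We reduce Not-All-Equal 3SAT to it.

The poset has a bottom, a middle and a top layer. Take marked elements $p$ (bottom), $q$ (top) and $r,r'$ (middle). Add a bottom element $p'$ and a top element $q'$, with $p'<r<q$ and $p<r'<q'$. Both $p'$ and $q'$ must be blue, so both outer layers contain constants of both colors.

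Place a new middle element above $x,x'$ and below $y,y'$. It can be colored if and only if
$$x,x'\text{ have the same color}\quad\text{or}\quad y,y'\text{ have the same color}.\tag{1}$$
With constants for $x'$ and $y'$, condition (1) expresses any 2-clause on a bottom element and a top element. We can therefore require such elements to be equal, or to differ. In this way we give each literal a bottom copy and a top copy, all consistent.

A not-all-equal clause on literals $\ell_1,\ell_2,\ell_3$ says that $\ell_1=\neg\ell_2$ or $\ell_2=\neg\ell_3$, which is again of the form (1). Every 3-element chain passes through one middle element, so there are no other constraints. This completes the reduction.

Now let $b_1>b_2$ be the slopes of $f$. Take the comparability graph of the poset, and add a disjoint 4-clique with two weights above $t$ and two below $t/2$. Give the poset total weight less than $\min(t/2,c/b_1)$, with each marked element heavier than all unmarked elements together.

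Let $F$ be the cost of the 4-clique alone. A coloring with five or more classes costs at least $F+c$. In a 4-coloring, call a poset element red if it shares a class with a heavy clique vertex, and blue otherwise. The cost is
$$F+b_2w(\text{red})+b_1w(\text{blue})<F+c.$$
The partitions that arise are exactly those with no monochromatic 3-element chain. An optimal coloring maximizes the red weight among them, so it makes all marked elements red whenever this is possible. ∎

### 3.3 Split Graphs and Approximation on Perfect Graphs

With Lemma 1, the reduction used in [4, 9, 12] works for any bend.

**Theorem 6.** *If $f$ has a bend $t$, then COL($f$) is strongly NP-hard on split graphs, and hence on chordal and perfect graphs.*

*Proof.* Take an instance of Exact Cover by 3-Sets with $3m$ elements and $N>m$ triples. The triples form a clique and the elements an independent set. An element is adjacent to the triples that do not contain it.

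Elements weigh $\delta=1/((3m+1)\lceil1/t\rceil)$. Triples weigh $u$, the largest multiple of $\delta$ below $t$. Thus $3m\delta\le u<t<u+3\delta$. The reduction need not know $u$, as it can try every positive multiple of $\delta$ up to $\lceil t\rceil$.

A class without a triple weighs at most $u$, and a class with a triple has at most three elements. So $m$ copies of $u+3\delta$, followed by $N-m$ copies of $u$, form an envelope. An exact cover attains it. In that case, by Lemma 1, the $m$ heaviest classes of any optimal coloring form an exact cover. ∎

For Theorem 2 we use a result of Petrank [20] on 3-dimensional matching. The instances have disjoint sets $X,Y,Z$ of size $m$, and each element lies in at most three triples. For some $\varepsilon_0>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\varepsilon_0)m$ triples. We may assume that each element lies in some triple.

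*Proof of Theorem 2 for concave $f$.* For each triple $\tau=(x,y,z)$, create two *links*: $(\tau,y)$ joins $x$ to $y$, and $(\tau,z)$ joins $x$ to $z$. Each element $u$ has one *option* for every triple $\tau\ni u$. If $u\in X$, this option *covers* the two links of $\tau$. Otherwise it covers all links at $u$ except $(\tau,u)$.

Let $H$ have a vertex for each link, a vertex for each option, and a *hub* for each element. The hub of $u$ and the links at $u$ form a clique. An option is adjacent to the hub of its element and to the links it covers. Thus $H$ is the line graph of a bipartite multigraph with simplicial vertices added. So $H$ and its complement $G$ are perfect. A color class of $G$ has at most one hub, one option and six links.

Fix rationals $0<s<B$ with a bend strictly between them. Put $\kappa=f'_+(s)$ and $\mu=f'_+(B)$, so that $\kappa>\mu$, and let $\theta=(\kappa-\mu)\varepsilon_0/180$. Choose a positive rational $\delta\le s/7$ such that
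$$f(B)+(\mu-\theta)y\le f(B+y)\le f(B)+\mu y\qquad(0\le y\le7\delta).$$
Hubs weigh $B$, and the other $n_0\le15m$ vertices weigh $\delta$. With $f_0=f(\delta)-\kappa\delta\ge0$, a class of $j$ vertices without a hub costs at least $f_0+j\kappa\delta$.

Let $E$ be the number of options minus $3m$. Given a coloring, let $D$ be the number of hub classes without an option, plus the number of links outside hub classes. Exactly $E+D$ vertices lie outside hub classes, and they occupy at least $E$ classes. So the cost is at least
$$F+(\kappa-\mu)\delta D-\theta\delta n_0,\qquad\text{where }F=3mf(B)+\mu\delta n_0+E\bigl(f_0+(\kappa-\mu)\delta\bigr).$$

A perfect matching selects one option per element so that all links are covered. Leaving the other options as singletons gives a coloring of cost at most $F$.

Conversely, given a coloring, select the option in each hub class, or an arbitrary option if the class has none. At most $6D$ links are left uncovered. If $u\in Y\cup Z$ selects $\tau$ and the link $(\tau,u)$ is covered, then the $X$-element of $\tau$ also selects $\tau$. So the $m$ triples selected by $X$ miss at most $6D$ elements, and they contain a matching of size $m-6D$.

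In a no-instance, therefore, $D\ge\varepsilon_0m/6$, and every coloring costs at least $F+(\kappa-\mu)\delta\varepsilon_0m/12$. Since $F=O(m)$, this is a constant-factor gap. ∎

## 4 Probabilistic Coloring of Trees

### 4.1 A Quasi-polynomial Algorithm

**Theorem 7.** *Given a weighted $n$-vertex graph of bounded treewidth, described by $L$ bits, we can list colorings in time $n^{O(\log^2n)}L^{O(1)}$ so that, for every concave $f$, the list contains an optimal one.*

*Proof.* Among the optimal colorings, take one whose decreasing sequence of class weights is lexicographically largest. Moving a vertex to an earlier class cannot raise a concave cost, so each vertex has a neighbor in every earlier class. This is a First-Fit coloring. Since the graph has bounded degeneracy, it uses at most $d=O(\log n)$ colors [16].

Let $P\subset\mathbf R^d$ be the convex hull of the class weight vectors of all $d$-colorings. The concave function $\sum_jf(W_j)$ is minimized at a vertex of $P$. Each vertex is the unique maximizer of $y\cdot W$ over $P$ for all $y$ in some open set. So it suffices to solve this linear problem for a dense set of vectors $y$.

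Take a binary tree decomposition of bounded width and depth $O(\log n)$ [2]. The standard dynamic program for maximizing $y\cdot W$ has one entry for each bag and each feasible coloring of the bag. It runs in $O(\log n)$ rounds. Each round computes polynomially many maxima of polynomially many expressions. Each expression is a sum of earlier entries and a linear form in $y$.

We run the program for all $y$ at once, counting cells in the manner of [13]. Maintain a list of open polyhedral cells whose closures cover $\mathbf R^d$. On each cell, every entry computed so far is one linear form, realized by one partial coloring. The expressions of the next round are then linear on the cell. Cut the cell by the hyperplanes on which two distinct such forms agree. This gives $n^{O(d)}$ subcells, which can be listed by linear programming, and it restores the invariant.

At the end there are $n^{O(d\log n)}$ cells, each with one coloring. These colorings realize every vertex of $P$. ∎

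For Probabilistic coloring, two distinct costs differ by at least $1/M$, where $M$ is the product of the denominators of the $p_v$. Choose positive rational weights, of polynomial length, with $|1-e^{-w_v}-p_v|\le1/(4nM)$. This changes the cost of any coloring by at most $1/(4M)$, so the list contains an optimal coloring of the original instance. We evaluate the original costs exactly and take the best. This proves the upper bound of Theorem 3.

### 4.2 A Lower Bound

From here to the end of the section, $f(x)=1-e^{-x}$. We work with real weights and round them at the end. Suppose weight $w$ moves into a class of weight $A$, leaving weight $B\le A$ behind. If $A+w\le1/2$, the cost drops by
$$(e^{-B}-e^{-A})(1-e^{-w})\ \ge\ w(A-B)/2.\tag{2}$$

We first show that a forest can choose one vector from each of several lists, and add the chosen vectors to its class weights.

**Lemma 2.** *Given $d\ge5$ and positive integers $N_1,\dots,N_r$, we can construct a forest with $n=O(d2^d\sum_gN_g)$ vertices and rationals $1/50\ge W_1>\dots>W_d>0$, with consecutive differences at least $\omega=(100n)^{-3^{d+1}}$, such that the following holds.*

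*Let vectors $u(g,s)\in\mathbf R^d$ be given for $1\le g\le r$ and $0\le s\le N_g$. Suppose each vanishes in its first three coordinates, has coordinate sum zero, and has entries of absolute value at most $\omega/4$. Then, with the weights specified in the proof, the optimal cost is*
$$\min_{s_1,\dots,s_r}\ \sum_{j=1}^df\Bigl(W_j+\sum_gu_j(g,s_g)\Bigr).$$

*Proof.* Let $T_j$ be the binomial tree with $2^{j-1}$ vertices. Its root has *rank* $j$ and is adjacent to the roots of copies of $T_1,\dots,T_{j-1}$. To *block* color $j$ at a vertex, join that vertex to the root of a new copy of $T_j$.

Start with one copy of $T_d$. For each $g$, with $N=N_g$, add a path $v_1v_1'v_2v_2'\dots v_Nv_N'$. Block color 2 at $v_i$ and $v_i'$ for even $i$. For each path vertex $x$ and each $j\in\{4,\dots,d\}$, add a *token* $z(x,j)$ adjacent to $x$, and block colors $2,\dots,j-1$ at the token.

For $j\le d$, *layer* $j$ consists of the vertices of rank $j$. The path vertices form layer $d+1$ and the tokens form layer $d+2$. Let $\omega_j=(100n)^{-3^{j-1}}$, so that $\omega_{d+2}=\omega$. For $j\le d+1$, vertices of layer $j$ weigh $\omega_j$. On path $g$, the token weights are as follows.

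| | $z(v_i,j)$ | $z(v_i',j)$ |
|---|---|---|
| $i=1$ | $\omega+u_j(g,1)$ | $\omega+u_j(g,0)$ |
| $i\ge2$ | $\omega+u_j(g,i)-u_j(g,i-1)$ | $\omega$ |

The total weight is at most $1/50$. The layers after layer $j$ weigh at most $2n\omega_{j+1}\le\omega_j^2/50$ together, and coloring them as singletons costs no more than that. So if $C$ is an optimal coloring, then:

($*$) The restriction of $C$ to the first $j$ layers is within $\omega_j^2/50$ of optimal for those layers.

*Ranks.* We claim that, for each $j\le d$, all of layer $j$ lies in one class, which we call class $j$. Suppose this holds for the earlier layers. Each vertex of rank $j$ has neighbors in classes $1,\dots,j-1$, and layer $j$ is independent. If it were split among several classes, merging its parts would save at least $\omega_j^2/2$ on the first $j$ layers, by (2). This contradicts ($*$).

Class $j$ weighs at least $\omega_j$, while every class other than $1,\dots,j$ weighs at most $\omega_j^2/50$. So classes $1,\dots,d$ are the heaviest, in this order, and have the required gaps.

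*Paths.* Put $R_j=e^{-w(\text{layer }j)}$ for $j\le d$, and $R_j=1$ for any further class. Then $R_{j+1}-R_j\ge\omega_j/4$ for $j\le d$. Adding the path vertices to the first $d$ layers raises the cost by $\omega_{d+1}\sum_vR_{\mathrm{class}(v)}$, minus an error between $0$ and $(n\omega_{d+1})^2$.

For a pair $v_i,v_i'$, the sum of the two $R$-values is smallest with colors $\{1,2\}$ if $i$ is odd, and $\{1,3\}$ if $i$ is even. All pairs can have these colors at once, and any other choice adds at least $\omega_3/4$ to the sum. Since
$$\omega_{d+1}\omega_3/4>(n\omega_{d+1})^2+\omega_{d+1}^2/50,$$
($*$) forces these colors on every pair.

If $v_i'$ has color 1, then $v_{i+1}$ does not, so $v_{i+1}'$ does. Hence path $g$ has a switching point $s_g\in\{0,\dots,N_g\}$: color 1 is on $v_i$ for $i\le s_g$, and on $v_i'$ for $i>s_g$. Every switching point gives a proper coloring, and all of them put the same weight of path vertices in each class.

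*Tokens.* Tokens are pairwise non-adjacent. By (2), each lies in the heaviest class that contains none of its neighbors. So $z(x,j)$ has color $j$ if $x$ has color 1, and color 1 otherwise.

The tokens that path $g$ sends to class $j\ge4$ have weights that telescope to $N_g\omega+u_j(g,s_g)$. The vectors have coordinate sum zero, so the tokens at any one path vertex weigh $(d-3)\omega$ together. Class 1 therefore receives a fixed weight. The class weights thus have the stated form, with $W_j$ independent of the vectors, and every choice of $s_1,\dots,s_r$ is realized by a proper coloring. ∎

We now choose the vectors so that the first-order change in cost vanishes, and the second-order change measures disagreement between the choices.

*Proof of the lower bound in Theorem 3.* Under ETH, 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [15]. Divide the clauses into $k=\lceil\sqrt m\rceil\ge2$ groups of at most $k$ clauses. A *value* of a group selects one literal from each of its clauses. Number the values of each group by distinct integers in $\{1,\dots,3^k\}$.

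For each pair of groups, list the pairs of values that together select no two complementary literals. If a list is empty, the formula is unsatisfiable. If it has one entry, repeat that entry. The formula is satisfiable exactly when we can choose one entry per list so that, for each group, the $k-1$ lists involving it agree on its value.

Apply Lemma 2 to these lists with $d=3k+5$, and put $Q_j=e^{-W_j}$. These numbers lie in $[1/2,1]$ and differ pairwise by at least $\omega/2$. For group $i$, choose a vector $e^i$ supported on coordinates $3i+3,3i+4,3i+5$, with
$$\sum_je^i_j=0,\qquad\sum_jQ_je^i_j=0,\qquad\sum_jQ_j(e^i_j)^2=2.$$
If the three $Q$-values are $\alpha,\beta,\gamma$, this is a multiple of $(\beta-\gamma,\gamma-\alpha,\alpha-\beta)$. Its entries have absolute value at most 2. Let $e^0$ be supported on coordinates 4 and 5, with $e^0_5=-e^0_4=1/(Q_5-Q_4)$. Then $\sum_jQ_je^0_j=1$.

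Put $R=4k^39^k/\omega$ and $\varepsilon=1/(20dR^3)$. The entry that gives value $a$ to group $i$ and value $a'$ to group $i'$ receives the vector
$$\varepsilon a\,e^i+\varepsilon a'e^{i'}+(k-1)\varepsilon^2(a^2+a'^2)\,e^0.$$
These vectors satisfy the conditions of Lemma 2.

Choose one entry from each list. Let $U$ be the sum of their vectors, and let $a_{i,1},\dots,a_{i,k-1}$ be the values given to group $i$. We have $|U_j|\le\varepsilon R$ for all $j$, and $|U_4|,|U_5|\le\varepsilon^2R$. With $F=\sum_jf(W_j)$, Taylor expansion gives the cost
$$\begin{aligned}F+\sum_jQ_j(1-e^{-U_j})&=F+\varepsilon^2\sum_i\Bigl[(k-1)\sum_la_{i,l}^2-\Bigl(\sum_la_{i,l}\Bigr)^2\Bigr]+\rho\\&=F+\varepsilon^2\sum_i\sum_{l<l'}(a_{i,l}-a_{i,l'})^2+\rho,\end{aligned}$$
where $|\rho|\le d\varepsilon^3R^3+\varepsilon^4R^2\le\varepsilon^2/10$. So the optimum is at most $F+0.1\varepsilon^2$ if the formula is satisfiable, and at least $F+0.9\varepsilon^2$ otherwise.

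Round each probability $1-e^{-w_v}$ to a rational in $(0,1)$, within $\varepsilon^2/(10n)$. Join the components into a tree through one new vertex of probability $\varepsilon^2/10$. The two bounds become $F+0.3\varepsilon^2$ and $F+0.8\varepsilon^2$.

Both $n$ and $\log(1/\varepsilon)$ are $2^{O(k)}$. So the instance, and a rational threshold between the two bounds, can be computed in time $2^{O(k)}$. An algorithm running in time $L^{o(\log L)}$ would decide the formula in time $2^{o(k^2)}=2^{o(m)}$. ∎

## 5 Non-concave Costs

A threshold cost rewards filling a class exactly to the threshold. We show that every admissible non-concave cost has a weight with a similar role, once a linear term is subtracted. Subtracting $\mu x$ from $f$ lowers the cost of every coloring by the same amount, $\mu w(V)$.

**Lemma 3.** *Let $f$ be admissible and not concave. There are $\mu,b>0$ and rationals $z,\eta>0$ such that $g(x)=f(x)-\mu x$ has the following properties.*

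*(a) $g>0$ on $(0,\eta]$.*

*(b) Whenever $z/\delta$ is a positive integer, there is a multiple $x\in(\eta,b)$ of $\delta$ with $g(y)\ge g(x)$ for all multiples $y$ of $\delta$ in $[x-\eta,x+\eta]$. The inequality is strict for $y<x$.*

*Proof.* We first find $0<\mu<\lambda$ and $0<a<z<b$ with $g(z)<\min(g(a),g(b))$. Since $f$ is not concave, there are $0<a<z<b$ such that its chord slopes $s_1$ on $[a,z]$ and $s_2$ on $[z,b]$ satisfy $0\le s_1<s_2$.

If $s_1<\lambda$, take $\mu$ strictly between $s_1$ and $\min(s_2,\lambda)$. Otherwise $\lambda<s_2$, and admissibility gives $f(z)=f(b)-s_2(b-z)<\lambda z$. Take $\mu$ strictly between $f(z)/z$ and $\lambda$. Then $g(z)<0$ and $g(z)<g(b)$. Since $g(a)\ge-\mu a$, it remains only to replace $a$ by a small enough positive number.

As $f$ is monotone, $g(y')\ge g(y)-\mu(y'-y)$ whenever $y'\ge y$. We may therefore move $z$ slightly to the left and assume it is rational. For the same reason, $g>g(z)$ on $[a,a+\eta]\cup[b,b+\eta]$ when $\eta$ is small. Since $\mu<\lambda$, a small $\eta$ also gives (a).

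For (b), let $x$ be the smallest minimizer of $g$ among the multiples of $\delta$ in $[a,b+\eta]$. One of these multiples is $z$, so $a+\eta<x<b$. The claim follows. ∎

The next theorem completes the proof of Theorem 1, since its graphs belong to every class in the table.

**Theorem 8.** *If $f$ is admissible and not concave, then COL($f$) is strongly NP-hard on graphs that consist of a clique and isolated vertices.*

*Proof.* Take an instance of 3-Partition: polynomially bounded positive integers $a_1,\dots,a_{3m}$, of total $mA$, are to be divided into $m$ groups of sum $A$. Put $\delta=z/\lceil zmA/\eta\rceil$, so that $mA\delta\le\eta$. Let $x$ be given by Lemma 3(b). The reduction tries all of the polynomially many candidates for $x$.

Take a clique of $m$ *anchors*, each of weight $x-A\delta$, and isolated vertices of weights $a_i\delta$. Under $g$, a class without an anchor has positive cost. A class with an anchor costs at least $g(x)$, and strictly more if its weight is below $x$. The total weight is $mx$. So every coloring has $g$-cost at least $mg(x)$, with equality exactly when it has $m$ classes of weight $x$. Such a coloring is a solution of the 3-Partition instance. ∎

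*Proof of Theorem 2 for non-concave $f$.* Fix $\delta\le\eta/4$ with $z/\delta$ a positive integer, and fix $x$ as in Lemma 3(b). Take a matching instance as in Section 3.3. Form the bipartite incidence graph of elements and triples, and add pendant edges until every element has degree four. There are now $12m$ edges.

Let $G$ be the complement of the line graph, with all weights $\delta$, together with a disjoint clique of $4m$ anchors of weight $x-3\delta$. This graph is perfect. A color class consists of at most one anchor and a star of at most four edges.

A perfect matching divides the edges into $4m$ stars of size three, one at each matched triple and one at each element. This gives a coloring of cost $4mf(x)$.

Now take any coloring, and let $D$ be the number of anchor classes with fewer than three edges. By Lemma 3, its cost is at least $4mf(x)+\gamma D$, for a constant $\gamma>0$.

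Each node of the incidence graph is the center of at most one class with three or more edges. Call a triple *chosen* if it is such a center. Let $p$ be the number of chosen triples, and let $s$ be the number of elements that lie in at least two of them. These $s$ elements cannot be centers, so
$$p+3m-s\ge4m-D.$$
Each element lies in at most three triples, so also $3p\le3m+2s$. Together these give $s\le3D$. Deleting at most $2s$ chosen triples leaves a matching, of size at least $p-2s\ge m-4D$.

In a no-instance, therefore, every coloring costs at least $4mf(x)+\gamma\varepsilon_0m/4$. This is a constant-factor gap. ∎

The star-packing construction in the last proof follows an idea of Dyer and Frieze [6]. For the facts about perfect graphs used above, see [8].
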